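# A Short Proof for Exact Learning of Bounded Tree-width Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bounding the tree-width of a Bayesian network keeps inference tractable, but finding the best network under such a bound is NP-hard. Korhonen and Parviainen (2013) showed that an optimal network on $n$ nodes with tree-width at most $w$ can be found in time $3^n n^{w+O(1)}$ and space $2^n n^{w+O(1)}$. We give a short, self-contained proof of their theorem. The algorithm fills one table by one recurrence. Its correctness follows directly from the definition of a tree-decomposition, without $k$-trees, normal forms, or lemmas on cutting and gluing partial networks.

## 1 INTRODUCTION

### 1.1 Bayesian network learning

The structure of a Bayesian network is a directed acyclic graph (DAG) on a set $N$ of $n$ nodes. In score-based learning, the data are summarised by a real number $f_v(S)$ for every node $v$ and every candidate parent set $S \subseteq N \setminus \{v\}$. Writing $A_v$ for the parents of $v$ in a DAG $A$, one seeks to maximise

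$$f(A) = \sum_{v \in N} f_v(A_v)\,.$$

With no further constraint, dynamic programming over the subsets of $N$ solves this problem in time $2^n n^{O(1)}$ (Silander and Myllymäki, 2006).

### 1.2 Learning with bounded tree-width

The *family* of a node $v$ is the set $A_v \cup \{v\}$. The *moralised graph* of $A$ joins two nodes whenever some family contains both. Its tree-width, also called the tree-width of $A$, governs the cost of exact inference.

Maximising $f(A)$ subject to a tree-width bound $w$ is NP-hard for each fixed $w \geq 2$ (Korhonen and Parviainen, 2013). The problem has been approached with heuristics (Elidan and Gould, 2008), maximum satisfiability (Berg et al., 2014) and integer programming (Parviainen et al., 2014; Nie et al., 2014). Dynamic programming algorithms are also known for the related problems of learning chordal Markov networks (Kangas et al., 2014) and polytrees (Harviainen et al., 2026).

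### 1.3 Learning in exponential time

Our subject is the following theorem. The scores are arbitrary, and the constants hidden in $O(1)$ do not depend on $w$.

**Theorem 1** (Korhonen and Parviainen, 2013)**.** *There is an algorithm that takes a set $N$ of $n$ nodes, an integer $w \geq 0$ and local scores $f_v$ for $v \in N$, and returns a DAG of maximum score among the DAGs on $N$ of tree-width at most $w$. It uses time $3^n n^{w+O(1)}$ and space $2^n n^{w+O(1)}$.*

We prove Theorem 1 in Sections 3 and 4.

The only earlier proof we know of is the original one. It uses $k$-trees to put tree-decompositions into a "fat" normal form, and defines several classes of partial DAGs. It then relates their optimal scores through seven lemmas on cutting and gluing DAGs (Lemmas 5–7 and 9–12 there, the last two stated without proof), together with arguments carried over from an algorithm for super-structures. The resulting algorithm computes four interdependent tables, as well as maxima of the local scores over subsets.

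### 1.4 Learning with a single recurrence

Our table is indexed by an ordered bag $\sigma$ and the set $U$ of nodes that still have to be scored. Each node is scored at a leaf of the recursion of its own. A bag changes under a single rule: *only nodes in $U$ may enter, and only nodes outside $U$ may leave.*

This rule is the connectivity condition for tree-decompositions in local form. It lets the recurrence follow an arbitrary tree-decomposition. Conversely, it forces each node to enter exactly once in the whole recursion tree, which gives both the tree-width bound and acyclicity. We therefore never have to define a partial network or say what an intermediate table entry optimises.

Several ingredients come from earlier work. Ordered bags and the $3^n$ join over subsets are due to Korhonen and Parviainen, and our algorithm is a close relative of theirs: their index $(\sigma, S, M)$ corresponds to $U = S \cup (M \setminus \sigma)$. Trees with one leaf per family are the dtrees of Darwiche (2001), a form of the branch-decompositions of Robertson and Seymour (1991). Changing a bag one node at a time is familiar from nice tree-decompositions (Kloks, 1994), where no node is forgotten twice. Nie et al. (2014) order the cliques of a $k$-tree node by node when sampling DAGs. Our contribution is to combine these ideas through the rule above, and to give the resulting correctness proof.

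## 2 PRELIMINARIES

### 2.1 Tree-width

We use the word *node* for elements of $N$ and *vertex* for elements of a tree. A *tree-decomposition* of an undirected graph on $N$ consists of a tree $T$ and a *bag* $X_i \subseteq N$ for each vertex $i$ of $T$, such that

1. every edge of the graph is contained in a bag, and
2. for every $v \in N$, the set $T_v = \{i : v \in X_i\}$ is non-empty and connected in $T$.

A graph has *tree-width* at most $w$ if it has a tree-decomposition whose bags have size at most $w+1$. We use one standard fact, and include its proof.

**Lemma 2.** *In a tree-decomposition of a graph, every non-empty clique $C$ is contained in a bag.*

*Proof.* Root $T$, and let $t_v$ be the top vertex of $T_v$. Choose $v \in C$ with $t_v$ deepest. For any $u \in C$ there is a vertex $i \in T_u \cap T_v$. The path from $i$ up to $t_u$ lies in $T_u$ and passes through $t_v$. Hence $u \in X_{t_v}$. □

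### 2.2 Bayesian networks

A *topological order* of a DAG is a linear order of $N$ in which every node comes last in its own family.

We may assume $n \geq 2$ and $w < n$. As in the original analysis, looking up a local score and adding or comparing two scores are elementary operations. Every finite score we compute is a sum of at most $n$ local scores.

## 3 DECOMPOSING THE SCORE

An *ordered bag* is a sequence $\sigma$ of at most $w+1$ distinct nodes. The empty sequence is denoted by $\varepsilon$. In set operations, $\sigma$ stands for the set of its entries.

For $U \subseteq N$, a *$U$-move* turns one ordered bag into another, either by inserting a node of $U$ at some position or by deleting a node that is not in $U$.

For an ordered bag $\sigma$ and a non-empty set $U \subseteq N$, define $g(\sigma, U)$ as the largest of the following candidates, or $-\infty$ if there are none.

**Leaf:** $f_v(\sigma \setminus \{v\})$, if $U = \{v\}$ and $v$ is the last entry of $\sigma$.

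**Move:** $g(\tau, U)$, for each $\tau$ obtained from $\sigma$ by a $U$-move.

**Join:** $g(\sigma, W) + g(\sigma, U \setminus W)$, for each non-empty proper subset $W$ of $U$.

A join decreases $|U|$. A move keeps $U$ and decreases the size of the symmetric difference $\sigma \,\triangle\, U$. Thus the pair $(|U|, |\sigma \,\triangle\, U|)$ decreases lexicographically, and $g$ is well defined.

The next two lemmas show that $g(\varepsilon, N)$ is the optimal score.

**Lemma 3.** *If $A$ is a DAG on $N$ of tree-width at most $w$, then $g(\varepsilon, N) \geq f(A)$.*

*Proof.* Take a tree-decomposition of the moralised graph with bags of size at most $w+1$, and attach a new root with an empty bag. For each node $v$, Lemma 2 gives a vertex whose bag contains the family of $v$. Attach to that vertex a new leaf $\ell_v$ whose bag is exactly this family. The result is still a tree-decomposition.

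Fix a topological order of $A$, and let $\sigma_i$ list the bag of vertex $i$ in this order. Let $U_i$ be the set of nodes $v$ such that $\ell_v$ lies in the subtree rooted at $i$. We show, from the leaves upwards, that

$$g(\sigma_i, U_i) \geq \sum_{v \in U_i} f_v(A_v) \qquad \text{whenever } U_i \neq \emptyset. \tag{1}$$

At the root, this is the claim.

For $i = \ell_v$, the leaf rule gives (1). For any other $i$ with $U_i \neq \emptyset$, consider a child $j$ with $U_j \neq \emptyset$. Each set $T_v$ is connected and contains $\ell_v$, which has two consequences.

- If $v \in \sigma_i \setminus \sigma_j$, then $T_v$ lies outside the subtree rooted at $j$, so $v \notin U_j$.
- If $v \in \sigma_j \setminus \sigma_i$, then $T_v$ lies inside that subtree, so $v \in U_j$.

Hence $U_j$-moves lead from $\sigma_i$ to $\sigma_j$: first delete the nodes of $\sigma_i \setminus \sigma_j$, then insert those of $\sigma_j \setminus \sigma_i$ at their places in the topological order. Every intermediate sequence is a subsequence of $\sigma_i$ or $\sigma_j$, so it is an ordered bag.

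The sets $U_j$ of these children partition $U_i$. Repeated use of the join rule, and then of the move rule, gives

$$g(\sigma_i, U_i) \;\geq\; \sum_j g(\sigma_i, U_j) \;\geq\; \sum_j g(\sigma_j, U_j)\,,$$

and (1) follows by induction. □

The DAG with no arcs has tree-width $0$, so Lemma 3 shows that $g(\varepsilon, N)$ is finite. Start at $(\varepsilon, N)$ and recursively follow one maximising candidate at each entry. This produces a rooted tree $T$, the *trace*, whose vertices $i$ carry labels $(\sigma_i, U_i)$. A vertex has zero, one or two children according to whether it uses the leaf, move or join rule.

The root has $U = N$, a move passes $U$ on unchanged, and a join partitions it. Therefore, for each node $v$, the vertices $i$ with $v \in U_i$ form a path $P_v$ from the root to a leaf $\ell_v$. Every leaf is $\ell_v$ for exactly one $v$. Define a directed graph $A^*$ on $N$ by

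$$A^*_v = \sigma_{\ell_v} \setminus \{v\}\,. \tag{2}$$

**Lemma 4.** *The graph $A^*$ is a DAG of tree-width at most $w$, and $f(A^*) = g(\varepsilon, N)$.*

*Proof.* The value at the root of the trace is the sum of the values at its leaves, which is $f(A^*)$.

We claim that *each node $v$ is inserted exactly once in the trace*. By the definition of a move, $v$ is never inserted off $P_v$ and never deleted on $P_v$. It is absent from the bag at the start of $P_v$ and present at the end, which proves the claim.

The root bag is empty, so the top vertex of each connected component of $\{i : v \in \sigma_i\}$ is reached by inserting $v$. By the claim, there is exactly one component. By (2), every family is a bag. Thus the trace is a tree-decomposition of the moralised graph of $A^*$, with bags of size at most $w+1$.

Finally, traverse the trace from the root downwards. When a node $v$ is inserted, give it a real number $x_v$ larger than the numbers of the entries before it in the bag and smaller than those of the entries after it. By the claim, no number is ever reassigned. Inductively, the numbers increase strictly along every bag, so the choice is always possible. Since $v$ is last in $\sigma_{\ell_v}$, we have $x_u < x_v$ for all $u \in A^*_v$. Hence $A^*$ is acyclic. □

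## 4 EXACT LEARNING WITH BOUNDED TREE-WIDTH

*Proof of Theorem 1.* Compute the entries $g(\sigma, U)$ in increasing lexicographic order of $(|U|, |\sigma \,\triangle\, U|)$, storing a maximising candidate for each finite entry. Then build the trace and return $A^*$. By Lemmas 3 and 4, this is an optimal DAG of tree-width at most $w$.

There are at most $\sum_{k=0}^{w+1} n^k \leq 2n^{w+1}$ ordered bags, so the table takes space $2^n n^{w+O(1)}$.

For a fixed $\sigma$, each of the fewer than $2^n$ entries has at most one leaf candidate and at most $n^2$ move candidates. Together these entries have at most $3^n$ join candidates, since that is the number of pairs $W \subseteq U \subseteq N$. The total number of candidates is therefore at most

$$2n^{w+1}\bigl(3^n + (n^2+1)\,2^n\bigr) = O\bigl(3^n n^{w+1}\bigr)\,,$$

and each is evaluated in time polynomial in $n$.

The trace has $n$ leaves. Its depth is at most $n(n+1)$, because $(|U|, |\sigma \,\triangle\, U|)$ decreases along every edge. Recovering $A^*$ thus takes polynomial time and space, and the total time is $3^n n^{w+O(1)}$. □

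**Remark 5.** The trace is itself a tree-decomposition of the learned network of width at most $w$, so it can be used directly for inference.

## References

J. Berg, M. Järvisalo, and B. Malone. Learning optimal bounded treewidth Bayesian networks via maximum satisfiability. In *17th International Conference on Artificial Intelligence and Statistics (AISTATS)*, pages 86–95, 2014.

A. Darwiche. Recursive conditioning. *Artificial Intelligence*, 126:5–41, 2001.

G. Elidan and S. Gould. Learning bounded treewidth Bayesian networks. *Journal of Machine Learning Research*, 9:2699–2731, 2008.

J. Harviainen, F. Sommer, and M. Sorge. Exact and approximate algorithms for polytree learning. arXiv:2605.03622, 2026.

K. Kangas, T. Niinimäki, and M. Koivisto. Learning chordal Markov networks by dynamic programming. In *Advances in Neural Information Processing Systems 27 (NIPS)*, pages 2357–2365, 2014.

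T. Kloks. *Treewidth: Computations and Approximations*. Springer, 1994.

J. H. Korhonen and P. Parviainen. Exact learning of bounded tree-width Bayesian networks. In *16th International Conference on Artificial Intelligence and Statistics (AISTATS)*, pages 370–378, 2013.

S. Nie, D. D. Mauá, C. P. de Campos, and Q. Ji. Advances in learning Bayesian networks of bounded treewidth. In *Advances in Neural Information Processing Systems 27 (NIPS)*, pages 2285–2293, 2014. Longer version: arXiv:1406.1411.

P. Parviainen, H. S. Farahani, and J. Lagergren. Learning bounded tree-width Bayesian networks using integer linear programming. In *17th International Conference on Artificial Intelligence and Statistics (AISTATS)*, 2014.

N. Robertson and P. D. Seymour. Graph minors. X. Obstructions to tree-decomposition. *Journal of Combinatorial Theory, Series B*, 52(2):153–190, 1991.

T. Silander and P. Myllymäki. A simple approach for finding the globally optimal Bayesian network structure. In *22nd Conference on Uncertainty in Artificial Intelligence (UAI)*, pages 445–452, 2006.
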